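\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1.} }{\hfill\rule{2mm}{2mm}\par\medskip}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1.} }
\newcommand{\MP}{\mathcal{P}}
\newcommand{\MF}{\mathcal{F}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\MO}{\mathcal{O}}
\newcommand{\MN}{\mathcal{N}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\G}{\mathbf{G}}

\begin{document}
\title{Binary Independent Component Analysis with OR Mixtures from Polynomially Many Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary independent component analysis with OR mixtures (bICA) explains $m$ observed bits as disjunctions of $n$ independent hidden bits. Nguyen and Zheng showed that the exact distribution of the observations determines the mixing matrix and the source probabilities. We prove that it does so with a polynomial condition number. If each observed bit is zero with probability at least a constant $\gamma>0$, then the $\ell_1$ distance between two models is at most $(2n)^{C(\gamma)}$ times the $\ell_1$ distance between their distributions. The mixing matrix is arbitrary, the source probabilities may be unequal and arbitrarily small, and the bound does not depend on $m$. It follows that a number of observations polynomial in $n$ and logarithmic in $m$ suffices to recover the model. The main tool is a polynomial deconvolution inequality for sparse signed measures under correlated OR noise.
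\end{abstract}

\begin{IEEEkeywords}
Identifiability, independent component analysis, network tomography, population recovery, sample complexity.
\end{IEEEkeywords}

\section{Introduction}
Independent component analysis seeks independent hidden sources behind a vector of dependent measurements. In the binary version studied by Nguyen and Zheng~\cite{NZ}, the sources $y_1,\dots,y_n$ are independent bits, none of which equals one almost surely. We observe
\[
x_i=\bigvee_{j=1}^n (g_{ij}\wedge y_j),\qquad i\in[m]=\{1,\dots,m\},
\]
where the binary mixing matrix $\G=(g_{ij})$ is unknown.

We identify a binary vector with the set of its nonzero positions. Then $\xx=(x_1,\dots,x_m)$ is the union of the columns of the active sources. As in~\cite{NZ}, sources with equal columns are merged and zero columns are dropped. A {\em model} is therefore a function $p$ that assigns to each nonempty $B\subseteq[m]$ the probability $p_B\in[0,1)$ that a source with column $B$ is active. The support of $p$ is the set of columns of $\G$, so no permutation ambiguity remains. We write $\MP_p$ for the distribution of $\xx$. Table~\ref{tab:not} collects the main symbols.

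The identifiability theorem of~\cite{NZ} says that $\MP_p=\MP_{p'}$ implies $p=p'$. Its proof divides by the probability that all $m$ observables vanish together. That probability can be exponentially small, and the authors point out that it is then hard to estimate. We ask only that each observable {\em separately} is sometimes zero:
\begin{equation}\label{eq:gamma}
\MP_p(x_i=0)\ge\gamma\qquad\text{for all } i\in[m].
\end{equation}

This paper has three contributions. First, for every fixed $\gamma>0$ we strengthen identifiability to a Lipschitz bound whose constant is polynomial in $n$ (Theorem~\ref{thm:main}). Second, we prove the deconvolution inequality behind this bound, which holds for any sparse signed measure (Theorem~\ref{thm:lin}). Third, we deduce that polynomially many observations recover any model satisfying~\eqref{eq:gamma} (Theorem~\ref{thm:sample}). We know of no earlier polynomial bound in this generality. The results are statistical: our estimator is an exhaustive search, and we do not claim polynomial running time.

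\begin{table}[t]
\caption{Notations}\label{tab:not}
\centering
\begin{tabular}{c|l}
\hline\hline
$m,n,N$ & numbers of observables, sources and observations\\
$p,\ \MP_p$ & a model and its distribution\\
$\|\cdot\|$ & the $\ell_1$ norm\\
$*$ & convolution with respect to union\\
$X_u,\ P_u$ & the OR mixture with intensity $u$, and its law\\
$u^A$ & $u$ restricted to the sets disjoint from $A$\\
$t_W(T)$ & the indicator of $W\subseteq T$\\
$z_U(T)$ & the indicator of $T\cap U=\emptyset$\\
\hline\hline
\end{tabular}
\end{table}

Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:prop} states the stability theorem and reduces it to the deconvolution inequality, which is proved in Section~\ref{sec:dec}. Section~\ref{sec:inf} treats inference from samples, Section~\ref{sec:app} describes two applications, and Section~\ref{sec:con} concludes.

\section{Related work}\label{sec:rel}
Finite-sample guarantees for OR and noisy-OR models usually restrict the mixing matrix. In~\cite{K94}, Kearns {\it et al.} learn OR gates of bounded fan-in applied to uniform bits. Kearns and Mansour~\cite{KM} extend this to certain noisy-OR networks with identical source probabilities. In both papers the cost is exponential in the fan-in. Halpern and Sontag~\cite{HS} assume that the graph is known, and Jernite {\it et al.}~\cite{JHS} require it to be quartet-learnable. Arora {\it et al.}~\cite{AGMR} treat rarely active, identically distributed sources, under conditions met by random weight matrices.

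Other results allow general matrices but start from exact information. Besides~\cite{NZ}, these include the reconstruction of coverage functions from value queries~\cite{CH} and of routing matrices from cumulants~\cite{SJSB}. Lin and Xu~\cite{LX} recently characterized the identifiability of Boolean factor models whose sources may be dependent. Their criterion also concerns exact distributions.

The closest quantitative work is on population recovery. In~\cite{WY}, Wigderson and Yehudayoff recover a measure with $k$ atoms from marginals of logarithmic order, with an error amplification of $k^{O(\log k)}$. Applied to the numbers $-\ln\MP_p(\xx\cap S=\emptyset)$, their method leads to a constant $n^{O(\log n)}$ for bICA at fixed $\gamma$. A loss of the same form appears in the recent paper~\cite{LJS}. The obstacle is the length of inclusion--exclusion formulas. Goaoc {\it et al.}~\cite{GMPST} construct formulas of quasi-polynomial length and ask whether polynomial length is possible. Our proof avoids this question and does not settle it.

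For noise that flips coordinates {\em independently}, Lovett and Zhang~\cite{LZ} reduce the loss to $k^{O(\log\log k)}$, and De, Saks and Tang~\cite{DST} make it polynomial. They filter out the atoms that are far from the target in Hamming distance and cancel the near ones. We borrow this combination of filtering and cancellation. In bICA, however, the noise hiding one source consists of all the other sources. A single column can hide any number of coordinates at once, so Hamming distance no longer tells us what can be filtered. The main new step, Lemma~\ref{lem:heavy}, deals with this. Table~\ref{tab:cmp} compares the results.

\begin{table*}[t]
\caption{Comparison with earlier guarantees}\label{tab:cmp}
\centering
\begin{tabular}{|c||c|c|c|}
\hline
Work & Problem & Restriction & Observations needed\\
\hline\hline
\cite{NZ} & OR mixture & none & exact distribution\\
\cite{K94,KM} & OR, noisy-OR & identical source probabilities & exponential in the fan-in\\
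\cite{HS,JHS,AGMR} & noisy-OR & known, structured or random-like graph & polynomial\\
method of \cite{WY} & OR mixture & \eqref{eq:gamma} with fixed $\gamma$ & quasi-polynomial\\
\cite{DST} & population recovery & independent bit flips & polynomial\\
\hline
{\bf This paper} & {\bf OR mixture} & {\bf \eqref{eq:gamma} with fixed $\gamma$} & {\bf polynomial}\\
\hline
\end{tabular}
\end{table*}

Several other ingredients have precedents. Complex analysis is a standard tool in population recovery~\cite{MS,PSW,DOS}. The induction in Lemma~\ref{lem:up} resembles the decision tree in the switching lemma~\cite{Has}. Lemma~\ref{lem:ie} is a variant of the halving argument of~\cite{WY}, and Lemma~\ref{lem:spread} is a spreadness argument of the kind used for sunflowers~\cite{ALWZ}. The estimator follows Yatracos~\cite{Yat}.

\section{Stability properties of bICA}\label{sec:prop}
This section answers two questions.
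\begin{itemize}
\item {\bf Stable identifiability:} must two models be close whenever their distributions are close?
\item {\bf Saturation:} how much is lost when the observables are rarely zero?
\end{itemize}

\head{Stable identifiability}
Coupling the sources shows that $\|\MP_p-\MP_{p'}\|\le2\|p-p'\|$. Our main result is a converse.

\begin{thm}\label{thm:main}
For every $\gamma\in(0,1)$ there is a constant $C(\gamma)>0$ with the following property. Let $p$ and $p'$ be models on $[m]$ with at most $n$ sources each, and let $p$ satisfy~\eqref{eq:gamma}. Then
\[
\|p-p'\|\le(2n)^{C(\gamma)}\,\|\MP_p-\MP_{p'}\|.
\]
\end{thm}

We first set up the notation for the proof. A {\em measure} is a real or complex function on the subsets of $[m]$, and $\delta_B$ is the unit mass at $B$. The rule $\delta_A*\delta_B=\delta_{A\cup B}$ defines a commutative convolution with unit $\delta_\emptyset$, and $\|\sigma*\sigma'\|\le\|\sigma\|\|\sigma'\|$. Products such as $t_W\sigma$ are pointwise.

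For a function $u$ on the nonempty sets, put
\[
\Lambda_u=\sum_Bu_B(\delta_B-\delta_\emptyset),\qquad P_u=\exp(\Lambda_u),
\]
where the exponential is taken with respect to $*$. Then $P_u*P_v=P_{u+v}$ and $\|P_u\|\le e^{2\|u\|}$.

If $u\ge0$ we call it an {\em intensity}. The Poisson process with intensity $u$ contains $\mathrm{Poisson}(u_B)$ copies of each set $B$, independently. We call these copies its {\em points}. Their union $X_u$ has law $P_u$. In particular, $\MP_p=P_w$ for $w_B=-\ln(1-p_B)$. The {\em load} of $u$ is $\max_i\sum_{B\ni i}u_B$, and~\eqref{eq:gamma} says that $w$ has load at most $\ln(1/\gamma)$.

If $u$ has load at most $\theta$, then $\|u-u^A\|\le\theta|A|$. Convolving with $P_{u^A-u}$ therefore gives
\begin{equation}\label{eq:dec}
\|\sigma*P_{u^A}\|\le e^{2\theta|A|}\,\|\sigma*P_u\|.
\end{equation}
We also use three standard facts.
\begin{itemize}
\item[F1] Two increasing events of a Poisson process are positively correlated, and so are two decreasing events (Harris's inequality~\cite{Har}).
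\item[F2] For intensities $u,v$ with the same support and any event $\ME$,
\[
\textstyle\Pr_u(\ME)^2\le\Pr_v(\ME)\,\exp\sum_{v_B>0}(u_B-v_B)^2/v_B .
\]
This is Cauchy--Schwarz, since the exponential is the second moment of the likelihood ratio.
\item[F3] Any $k$ distinct sets have distinct intersections with some set $I$ of at most $k-1$ coordinates. To find $I$, keep adding a coordinate that separates a pair not yet separated.
\end{itemize}

Theorem~\ref{thm:main} rests on a linear inequality.

\begin{thm}\label{thm:lin}
For every $\theta\ge1$ there is a constant $C_1(\theta)$ with the following property. If the intensity $u$ has load at most $\theta$ and the real measure $\mu$ is supported on at most $k$ sets, $k\ge2$, then
\[
\|\mu\|\le k^{C_1(\theta)}\,\|\mu*P_u\|.
\]
\end{thm}

We prove it in Section~\ref{sec:dec}. Two lemmas connect it to Theorem~\ref{thm:main}. In both, $w$ is an intensity of load at most $\theta$, where $\theta\ge1$.

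\begin{lem}\label{lem:local}
If the real function $\Delta$ is supported on at most $2n$ nonempty sets and $\|\Delta\|\le1/4$, then
\[
\|\Delta\|\le2(2n+1)^{C_1(\theta)}\|P_{w+\Delta}-P_w\|.
\]
\end{lem}
\begin{pf}
The measure $\mu=\Lambda_\Delta$ has at most $2n+1$ atoms, and $\|\Delta\|\le\|\mu\|\le1/2$. We have
\[
P_{w+\Delta}-P_w=\mu*P_w*\Big(\delta_\emptyset+\sum_{j\ge1}\frac{\mu^{*j}}{(j+1)!}\Big).
\]
The series has norm at most $1/2$, so the left side has norm at least $\|\mu*P_w\|/2$. Now apply Theorem~\ref{thm:lin}.
\end{pf}

A {\em literal} is one of the functions $t_i=t_{\{i\}}$ and $z_i=z_{\{i\}}$.

\begin{lem}\label{lem:hybrid}
Let $w'=w+\Delta$ be an intensity and $\chi$ a product of $q$ literals. Then
\[
\|P_{w+\chi\Delta}-P_w\|\le(3e^\theta)^q\,\|P_{w'}-P_w\|.
\]
\end{lem}
\begin{pf}
Since $w+\chi\Delta$ is again an intensity, it suffices by induction to treat one literal. Put $\epsilon=\|P_{w'}-P_w\|$. Conditioning $P_w$ and $P_{w'}$ on the absence of $i$ gives $P_{z_iw}$ and $P_{z_iw'}$. This event has $P_w$-probability at least $e^{-\theta}$, so $\|P_{z_iw'}-P_{z_iw}\|\le2e^\theta\epsilon$.

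Convolving with $P_{t_iw}$ proves the claim for $\chi=z_i$. Convolving with $P_{t_iw'}$ gives $\|P_{w'}-P_{w+t_i\Delta}\|\le2e^\theta\epsilon$, which proves it for $\chi=t_i$ by the triangle inequality.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
Let $\theta=\max(1,\ln(1/\gamma))$, let $w,w'$ be the intensities of $p,p'$, and put $\Delta=w'-w$. Then $\|p-p'\|\le\|\Delta\|$, so Lemma~\ref{lem:local} settles the case $\|\Delta\|\le1/4$.

Suppose $\|\Delta\|>1/4$. Call $B$ large if $|\Delta_B|>1/(32n)$. The other sets contribute at most $1/16$ to $\|\Delta\|$, so a large set exists. Repeatedly choose a coordinate on which the remaining large sets disagree, and keep the smaller side. This gives a product $\chi$ of at most $\log_2(2n)$ literals that equals one on exactly one large set $B$.

If $|\Delta_B|\le3/16$, then Lemma~\ref{lem:local} applies to $\chi\Delta$ and gives
\[
\|P_{w+\chi\Delta}-P_w\|\ge(64n)^{-1}(2n+1)^{-C_1(\theta)}.
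\]
Otherwise choose $i\in B$. The sum of $\chi\Delta$ over the sets containing $i$ exceeds $1/8$ in absolute value. Hence the probabilities that $i$ is absent under $P_w$ and under $P_{w+\chi\Delta}$ differ by at least $e^{-\theta}(1-e^{-1/8})$.

In both cases Lemma~\ref{lem:hybrid} yields $\|P_{w'}-P_w\|\ge(2n)^{-C'}$, with $C'$ depending only on $\theta$. Since $\|p-p'\|\le2n$, the theorem follows.
\end{pf}

\head{Saturation}
The exponent must grow as $\gamma\to0$. This follows from the familiar comparison of even and odd sets. Let $\theta_0=\ln(1/\gamma)-1/4\ge0$, $m\ge3$ and $n=2^m$. Let $w$ put weight $1/n$ on every nonempty set of even size, and let $w'$ put weight $1/n$ on every set of odd size. In both, add $\theta_0$ to every singleton. Both intensities have load $\ln(1/\gamma)$, and the corresponding models satisfy
\[
\|p-p'\|\ge(n-m-1)(1-e^{-1/n})\ge1/3.
\]

Every $S\ne[m]$ meets equally many even and odd sets, so $\xx\cap S=\emptyset$ has the same probability in the two models. For $S=[m]$ the probabilities differ by at most $e^{-m\theta_0}/n$. By inclusion--exclusion the same bound holds for each of the $n$ possible values of $\xx$. Thus $\|\MP_p-\MP_{p'}\|\le e^{-m\theta_0}$, and letting $m\to\infty$ gives
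\begin{equation}\label{eq:lower}
C(\gamma)\ge\log_2(1/\gamma)-1/2.
\end{equation}
Distinguishing these two models takes $\Omega(n^{\log_2(1/\gamma)-1/2})$ observations. So no single polynomial bound can hold for all $\gamma$.

\section{Deconvolution of sparse measures}\label{sec:dec}
We prove Theorem~\ref{thm:lin} by comparing both of its sides with the quantity
\[
\Gamma(\mu,u)=\max_{W\subseteq[m]}\|(t_W\mu)*P_u\|.
\]

\subsection{Restriction to supersets}
The first comparison does not use sparsity.

\begin{lem}\label{lem:up}
For every $\theta\ge1$ there is $\alpha\in(0,1)$ such that every intensity $u$ of load at most $\theta$ and every measure $\mu$ satisfy
\[
\Gamma(\mu,2u)\le\|\mu*P_u\|^\alpha\,\|\mu\|^{1-\alpha}.
\]
\end{lem}
\begin{pf}
Define $\eta>0$ by $e^{2\theta\eta}=1+e^{-2\theta}$. Let $\mathcal D$ be the set of complex $\tau$ with $|\tau|+|1-\tau|\le1+\eta$. We claim that
\begin{equation}\label{eq:ell}
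\|(t_WP_{\tau v})*P_{(1-\tau)v}\|\le1
\end{equation}
for all $\tau\in\mathcal D$, all $W$ and all intensities $v$ of load at most $2\theta$.

We use induction on $|W|$. For $W=\emptyset$ the measure is $P_v$. Otherwise fix $i\in W$, and put $v'=t_iv$, $v''=z_iv$ and $f=\|v'\|\le2\theta$. Expanding the exponential gives $P_{\tau v'}=e^{-\tau f}\delta_\emptyset+\sum_{J\ni i}c_J\delta_J$, and
\begin{align*}
\textstyle\sum_J|c_J|&\le e^{-f\,\mathrm{Re}\,\tau}(e^{f|\tau|}-1),\\
\|P_{(1-\tau)v'}\|&\le e^{-f(1-\mathrm{Re}\,\tau)+f|1-\tau|}.
\end{align*}
We have $t_WP_{\tau v''}=0$, and for every measure $\sigma$,
\begin{equation}\label{eq:shift}
t_W(\delta_J*\sigma)=\delta_J*(t_{W\setminus J}\sigma).
\end{equation}
Hence the measure in~\eqref{eq:ell} equals
\[
\sum_{J\ni i}c_J\,\delta_J*P_{(1-\tau)v'}*\big[(t_{W\setminus J}P_{\tau v''})*P_{(1-\tau)v''}\big].
\]
Each bracket has norm at most one by induction. The total norm is therefore at most
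\[
e^{f|1-\tau|-f}(e^{f|\tau|}-1)\le e^{f\eta}-e^{-f}\le1,
\]
which proves~\eqref{eq:ell}.

Now consider the entire, measure-valued function
\[
F(\tau)=\big(t_W(\mu*P_{2\tau u})\big)*P_{2(1-\tau)u}.
\]
By~\eqref{eq:ell} and~\eqref{eq:shift}, $\|F\|\le\|\mu\|$ on $\mathcal D$. On the segment $[1/2,1]$ we have $\|F\|\le\|\mu*P_u\|$, because convolution with a probability measure and multiplication by $t_W$ are contractions.

Let $\alpha$ be the harmonic measure of this segment, seen from $0$, in the interior of $\mathcal D$ with the segment removed. It lies in $(0,1)$ and depends only on $\theta$. The function $\ln\|F\|$ is subharmonic, so its value at $0$ is at most the average of its boundary bounds under harmonic measure (the two-constants theorem~\cite{Ran}). As $F(0)=(t_W\mu)*P_{2u}$, this is the assertion.
\end{pf}

\subsection{Inclusion--exclusion on a small family}
The next lemma trades a condition with many zeros for a sum of conditions with few zeros.

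\begin{lem}\label{lem:ie}
Let $h,K\ge2$ and $d\ge0$. Let $\MH$ be a family of at most $h$ sets, and let $|U|\le K^d\ln h$. Then $z_U$ agrees on $\MH$ with a sum of at most $h^{d+1}$ terms $\pm t_Rz_{U'}$, each with $|U'|\le K\ln h$.
\end{lem}
\begin{pf}
Define a sum $\Phi(\MH,U)$ recursively. If $\MH$ is empty, take the empty sum. If not, and some $i\in U$ lies in at least $|\MH|/K$ members of $\MH$, take
\[
z_i\,\Phi(\{T\in\MH:i\notin T\},\,U\setminus\{i\}).
\]
In the remaining case, which includes $U=\emptyset$, take
\[
1-\sum_{i\in U}t_i\,\Phi(\{T\in\MH:i\in T\},\,\{j\in U:j<i\}).
\]
By induction on $|U|$, this sum agrees with $z_U$ on $\MH$.

Each term $\pm t_Rz_{U'}$ comes from a constant $1$ produced at a nonempty subfamily. Hence $hK^{-|R|}(1-1/K)^{|U'|}\ge1$, which gives $|U'|\le K\ln h$ and $K^{|R|}\le h$. Different terms have different sets $R\subseteq U$, since the elements of $R$ are chosen in decreasing order. The number of terms is thus at most
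\[
\sum_{R\subseteq U}(hK^{-|R|})^d=h^d(1+K^{-d})^{|U|}\le h^{d+1}.
\]
\end{pf}

\subsection{An extremal choice of filter}
The second comparison is the core of the proof.

\begin{lem}\label{lem:core}
Let $k=2^{2^L}$ for an integer $L\ge1$, and let $m\le k$. If $u$ has load at most $\theta$, where $\theta\ge1$, and the real measure $\mu$ is supported on at most $k$ sets, then
\[
\|\mu\|\le k^{235\theta}\,\Gamma(\mu,u).
\]
\end{lem}

To extract a coefficient $\mu_V$, we restrict to the supersets of $V$, discard the outcomes outside a family $E$, and apply Lemma~\ref{lem:ie} in $L$ stages. If every stage had to treat all $k$ sets, the cost would be $k^{O(L)}$. We will choose $V$ and $E$ so that only $k^{2^{-b}}$ sets matter at stage $b$. The costs then multiply to a polynomial.

Assume $\mu\ne0$ and let $\MF$ be its support. For $1\le\ell\le L+1$ put
\[
h_\ell=k^{2^{-\ell}},\qquad \rho_\ell=2^{-\ell}/12,\qquad K_\ell=e^{4\theta/\rho_\ell}.
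\]
Note that $h_L=2$, $K_{\ell+1}=K_\ell^2$ and $K_L\ge k$.

\head{States}
A {\em state} $(V,E,A,\beta,(S_\ell))$ consists of:
\begin{itemize}
\item a set $V\in\MF$;
\item a family $E$ of subsets of $[m]$ that contains $V$ and is closed under taking subsets;
\item a set $A\subseteq[m]$;
\item a number $\beta\in[1,3]$ that is an integer multiple of $\rho_L$;
\item sets $S_0\subseteq S_1\subseteq\dots\subseteq S_L\subseteq[m]\setminus V$.
\end{itemize}
There are finitely many states. For each of them, define
\begin{align*}
\psi&=\Pr(V\cup X_{u^A}\in E),\\
r&=|\{Q\in\MF\cap E:Q\supseteq V\}|.
\end{align*}

A state also has an auxiliary process $\Pi$, made of independent Poisson processes labelled $0,\dots,L$. Label $0$ has intensity $\beta u^A$, and label $\ell\ge1$ has intensity $\rho_\ell u^A$. A point $B$ with label $\ell$ {\em covers} the elements of $B\setminus S_\ell$.

A {\em scenario} is a pair $(Q,\Pi)$ such that $Q\in\MF$, $Q\supseteq V$, and every element of $Q\setminus V$ is covered by a point of $\Pi$. A set $\MN$ of scenarios has {\em mass}
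\[
M(\MN)=\sum_{Q}\Pr\big((Q,\Pi)\in\MN\big).
\]
Let $s$ be the mass of all scenarios. The choice $Q=V$ contributes one to each of $r$ and $s$, so $1\le r,s\le k$. Put
\[
\Omega=r^4s^2\in[1,k^6],\qquad D=\ln(k^6/\Omega)\in[0,6\ln k].
\]
The state is {\em admissible} if
\begin{equation}\label{eq:adm}
\begin{gathered}
|A|\le D,\qquad \beta\ge3-D/(6\ln k),\\
|S_\ell|\le K_{\ell+1}D\quad(0\le\ell<L).
\end{gathered}
\end{equation}
Its {\em value} is $|\mu_V|\,\psi\,\Omega^{-12}$.

From now on, fix an admissible state of maximum value. Define the measure
\[
\nu_T=t_V(T)\,\mu_T\,\Pr(T\cup X_{u^A}\in E).
\]
It is supported on the supersets of $V$ in $\MF\cap E$, and the maximum value is $|\nu_V|\Omega^{-12}$. For any $T\in\MF$, the state $(T,2^{[m]},\emptyset,3,(\emptyset))$ is admissible and has value at least $|\mu_T|k^{-72}$. Therefore
\begin{equation}\label{eq:start}
\|\mu\|\le k^{73}|\nu_V|.
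\end{equation}

We draw two consequences from maximality. For $T\in\MF\cap E$ with $T\supseteq V$, write
\begin{align*}
\pi_T&=\Pr(T\setminus V\subseteq X_{u^A}),\\
r_T&=|\{Q\in\MF\cap E:Q\supseteq T\}|.
\end{align*}

\begin{lem}\label{lem:spread}
Every such $T$ satisfies $r_T\le\pi_Tr$. In particular, $\pi_T>0$.
\end{lem}
\begin{pf}
Equality holds for $T=V$. Suppose that $T\ne V$ and that $c=r_T/r$ exceeds $\pi_T$. Then $0<c<1$. Delete all supersets of $T$ from $E$. This multiplies $\Omega$ by $(1-c)^4$, so the state remains admissible. By F1, it multiplies $\psi$ by at least $1-\pi_T\ge1-c$. The value increases, a contradiction.
\end{pf}

For $1\le b\le L$, let
\[
\MO_b=\{T\in\MF\cap E:\ T\supseteq V,\ T\cap S_{b-1}=\emptyset\}.
\]

\begin{lem}\label{lem:heavy}
There is $\MH_b\subseteq\MO_b$ with $|\MH_b|\le h_b$ and
\[
\sum_{T\in\MO_b\setminus\MH_b}|\nu_T|\le h_b^{-11}|\nu_V|.
\]
\end{lem}
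\begin{pf}
We divide the scenarios among the members $T$ of $\MO_b$. When $T$ receives a small share, we build an admissible state at $T$ whose $\Omega$ is small, and compare values.

\smallskip\noindent{\it Step 1: renewing the labels $b,\dots,L$.}
Replace $S_\ell$ and $\beta$ by
\[
\bar S_\ell=S_{\min(\ell,b-1)},\qquad \bar\beta=\beta-\sum_{\ell=b}^L\rho_\ell.
\]
Since $\beta\ge2$ by~\eqref{eq:adm}, we have $\bar\beta\ge\beta-2^{-b}/6\ge1$. So we obtain a state, which need not be admissible. Every member of $\MO_b$ is disjoint from all the sets $\bar S_\ell$.

The total mass $\bar s$ of this state satisfies $\bar s\le s$. Indeed, change all labels $\ell\ge b$ in its process to $0$. No point covers less than before, and the result is distributed as the part of the original process with labels below $b$. In Steps 2 and 3, scenarios and masses refer to the renewed state.

\smallskip\noindent{\it Step 2: a decision tree.}
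Each node of the tree carries a nonempty family $\MO\subseteq\MO_b$, a set $\MN$ of scenarios, and an ordered list of coordinates called {\em picks}. The root carries $\MO_b$, all scenarios, and the empty list. A node with $|\MO|=1$ is a leaf.

At any other node, choose a coordinate $i$ on which two members of $\MO$ differ. For $0\le\ell\le L$, let $\MN_\ell$ consist of those $(Q,\Pi)\in\MN$ such that
\begin{itemize}
\item $i\in Q$, and
\item every point of $\Pi$ that contains $i$ and contains no earlier pick has label at least $\ell$.
\end{itemize}
Thus $\MN_0\supseteq\dots\supseteq\MN_L$. The {\em level} $\ell(i)$ is the largest $\ell\in\{1,\dots,L\}$ with $M(\MN_\ell)\le M(\MN)/K_\ell$, or $0$ if there is none. If $\ell(i)<L$, then
\begin{equation}\label{eq:pop}
M(\MN_{\ell(i)})\ge M(\MN_{\ell(i)+1})>M(\MN)/K_{\ell(i)+1}.
\end{equation}

The node has two children. The first receives the members of $\MO$ that contain $i$, together with $\MN_{\ell(i)}$. In this child $i$ becomes a pick if $\ell(i)\ge1$. The second receives the other members of $\MO$, together with $\MN\setminus\MN_{\ell(i)}$. In this child we call $i$ a {\em zero}. No coordinate is chosen twice along a path.

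Each $T\in\MO_b$ reaches its own leaf. Let $a_T\bar s$ be the mass at that leaf, so that $\sum_Ta_T=1$.

Fix $T$. Let $R$ and $Z$ be the sets of picks and zeros on its path, with the levels they have on that path. Then $R\subseteq T$ and $Z\cap T=\emptyset$. The definition of the levels and~\eqref{eq:pop} give
\begin{equation}\label{eq:aT}
a_T\le\prod_{i\in R}K_{\ell(i)}^{-1}\prod_{i\in Z,\ \ell(i)<L}e^{-1/K_{\ell(i)+1}}.
\end{equation}
Consider the state $(T,E,A\cup R,\bar\beta,(S'_\ell))$, where
\[
S'_\ell=\bar S_\ell\cup\{i\in Z:\ell(i)\le\ell\}.
\]
Denote its parameters by $r_T$, $s_T$, $\Omega_T$ and $D_T$. This agrees with the earlier meaning of $r_T$.

\smallskip\noindent{\it Step 3: we have $a_T>0$ and $\Omega_T\le a_T\Omega$.}
For a set $B$ that meets $R$, let $\lambda(B)$ be the level of the earliest pick in $B$. For other sets put $\lambda(B)=0$. Fix $Q\in\MF$ with $Q\supseteq T$, and consider three events for the renewed process $\Pi$.
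\begin{itemize}
\item[$\ME_1$:] Every $i\in Q\setminus T$ lies in a point that is disjoint from $R$ and whose label $\ell$ satisfies $i\notin S'_\ell$.
\item[$\ME_2$:] Every $i\in T\setminus V$ lies in a point $B$ whose label equals $\lambda(B)$.
\item[$\ME_3$:] No point $B$ has a label smaller than $\lambda(B)$.
\end{itemize}
Suppose all three occur. Then $(Q,\Pi)$ is a scenario, since $\bar S_\ell\subseteq S'_\ell$ and $T$ avoids every $\bar S_\ell$. We check that it follows the path of $T$. Let $i$ be a coordinate chosen on that path.

If $i\in T$, then $i\in Q$. This suffices when $\ell(i)=0$. When $\ell(i)\ge1$, a point $B$ that contains $i$ and no earlier pick has $\lambda(B)=\ell(i)$, so its label is at least $\ell(i)$ by $\ME_3$. In both cases the scenario goes to the first child.

If $i\notin T$, then $i\in Z$. Either $i\notin Q$, or $\ME_1$ supplies a point that contains $i$, contains no pick, and has label smaller than $\ell(i)$. In both cases the scenario goes to the second child.

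Next we estimate the probabilities. The points disjoint from $R$ form the auxiliary process of the new state, so $\sum_Q\Pr(\ME_1)=s_T$.

The points $B$ with label $\lambda(B)$ form a Poisson process of intensity at least $v$, where $v_B=u^A_B$ if $B\cap R=\emptyset$ and $v_B=\rho_{\lambda(B)}u^A_B$ otherwise. Grouping the sets by their earliest pick gives
\[
\sum_{v_B>0}\frac{(u^A_B-v_B)^2}{v_B}\le\sum_{i\in R}\frac{\theta}{\rho_{\ell(i)}}.
\]
By F2, $\Pr(\ME_2)\ge\pi_T^2\prod_{i\in R}e^{-\theta/\rho_{\ell(i)}}$.

The points meeting $R$ have total intensity at most $4\theta|R|$, so $\Pr(\ME_3)\ge e^{-4\theta|R|}$.

The events $\ME_1$ and $\ME_2$ are increasing. The event $\ME_3$ involves only pairs of a set and a label on which neither of them depends. By F1 and independence, the probability that all three occur is at least the product of their probabilities. Summing over $Q$ and using $4\le1/\rho_\ell$, we obtain
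\[
a_T\bar s\ \ge\ s_T\,\pi_T^2\prod_{i\in R}K_{\ell(i)}^{-1/2}.
\]
In particular $a_T>0$. By~\eqref{eq:aT}, the product is at least $a_T^{1/2}$. Hence $\pi_T^4s_T^2\le a_T\bar s^2\le a_Ts^2$, and Lemma~\ref{lem:spread} gives
\[
\Omega_T=r_T^4s_T^2\le r^4\pi_T^4s_T^2\le a_T\Omega.
\]

\smallskip\noindent{\it Step 4: comparing values.}
Let $\MH_b=\{T\in\MO_b:a_T>1/h_b\}$, so $|\MH_b|\le h_b$. Take $T\in\MO_b\setminus\MH_b$ and put $d_T=\ln(1/a_T)$. Then $D_T\ge D+d_T$ by Step 3.

By~\eqref{eq:aT}, we have $|R|\le d_T$, and for $\ell<L$ there are at most $K_{\ell+1}d_T$ zeros of level at most $\ell$. Also $d_T\ge2^{-b}\ln k$, so $\bar\beta\ge\beta-d_T/(6\ln k)$. Since $\bar S_\ell\subseteq S_\ell$, the new state satisfies~\eqref{eq:adm}.

Enlarging $A$ can only increase $\Pr(T\cup X_{u^A}\in E)$, because $E$ is closed under subsets. The value of the new state is therefore at least $|\nu_T|(a_T\Omega)^{-12}$. By maximality,
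\[
|\nu_T|\le a_T^{12}|\nu_V|\le a_Th_b^{-11}|\nu_V|.
\]
Summing over $T$ completes the proof.
\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:core}]
Write $\langle\nu,f\rangle=\sum_T\nu_Tf(T)$. For $b=L+1,L,\dots,1$ we construct a function $f_b$ that is a sum of at most $h_b^8$ terms $\pm t_Rz_U$, each with
\[
S_{b-1}\subseteq U,\qquad |U|\le7K_b\ln k.
\]
Start with $f_{L+1}=z_{[m]\setminus V}$. It has the required form because $m\le k\le K_{L+1}$, and $\langle\nu,f_{L+1}\rangle=\nu_V$.

Suppose $f_{b+1}$ is given. It has at most $h_b^4$ terms, and each of them satisfies
\[
|U|\le7\cdot2^bK_b^2\ln h_b\le K_b^3\ln h_b.
\]
Apply Lemma~\ref{lem:ie} to $z_U$ and $\MH_b$, with $h=h_b$, $K=K_b$ and $d=3$. Replace $z_U$ by the resulting sum multiplied by $z_{S_{b-1}}$. Doing this in every term defines $f_b$. It has at most $h_b^8$ terms, and they have the required form because $|S_{b-1}|\le6K_b\ln k$ by~\eqref{eq:adm}.

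The functions $f_b$ and $f_{b+1}$ both vanish on sets that meet $S_{b-1}$, and they agree on $\MH_b$. They differ by at most $2h_b^8$ everywhere. By Lemma~\ref{lem:heavy},
\[
|\langle\nu,f_b-f_{b+1}\rangle|\le2h_b^{-3}|\nu_V|.
\]
Since $h_b\ge2^{L-b+1}$, we have $\sum_{b=1}^L2h_b^{-3}\le2/7$. Therefore
\begin{equation}\label{eq:f1}
|\nu_V|\le2|\langle\nu,f_1\rangle|.
\end{equation}

The function $f_1$ has at most $k^4$ terms. Apply Lemma~\ref{lem:ie} once more to each of them, now with the family $\MF$, $h=k$, $K=2$ and $d=142\theta\ge\log_2(7K_1)$. Then expand each remaining factor $z_{U'}=\prod_{i\in U'}(1-t_i)$ into at most $2^{2\ln k}\le k^2$ terms. It follows that $f_1$ agrees on $\MF$ with a sum of at most $k^{149\theta}$ terms $\pm t_W$.

Finally, $\langle\nu,t_W\rangle$ is the total weight that $(t_{V\cup W}\mu)*P_{u^A}$ gives to $E$. By~\eqref{eq:dec} and $|A|\le6\ln k$, its absolute value is at most $k^{12\theta}\Gamma(\mu,u)$. Together with~\eqref{eq:start} and~\eqref{eq:f1}, this gives
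\[
\|\mu\|\le2k^{73+161\theta}\,\Gamma(\mu,u)\le k^{235\theta}\,\Gamma(\mu,u).
\]
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:lin}]
Assume $\mu\ne0$, and choose $I$ for its support as in F3. The map $T\mapsto T\cap I$ induces a contraction on measures that respects convolution. It preserves $\|\mu\|$, and it sends $P_u$ to the law of an OR mixture of load at most $\theta$. So we may assume $m\le k$.

There is a number of the form $2^{2^L}$, $L\ge1$, between $k$ and $k^2$. Apply Lemma~\ref{lem:core} with this number and the intensity $2u$, and then apply Lemma~\ref{lem:up}. We get
\[
\|\mu\|\le k^{940\theta}\,\|\mu*P_u\|^\alpha\,\|\mu\|^{1-\alpha}.
\]
The theorem follows with $C_1(\theta)=940\theta/\alpha$.
\end{pf}

\section{Inference from finitely many observations}\label{sec:inf}
We now turn stability into a sample bound. The estimator is given $\gamma$ and an upper bound $n$ on the number of sources.

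\begin{thm}\label{thm:sample}
For every $\gamma\in(0,1)$ there is a constant $C_2(\gamma)$ such that, for all $\varepsilon,\zeta\in(0,1)$, some estimator $\hat p$ has the following guarantee. If $p$ has at most $n$ sources and satisfies~\eqref{eq:gamma}, then from
\[
N\ge\frac{(2n)^{C_2(\gamma)}}{\varepsilon^2}\,\ln\frac{2m}{\varepsilon\zeta}
\]
independent observations it achieves $\|\hat p-p\|\le\varepsilon$ with probability at least $1-\zeta$.
\end{thm}
\begin{pf}
Put $\kappa=(2n)^{C(\gamma)}$ and $\xi=\varepsilon/(10\kappa)$. Let $\mathcal M$ be the finite set of models with at most $n$ sources whose probabilities are multiples of $\xi/n$. Write $\MP_q^I$ for the marginal of $\MP_q$ on $I$. Let $\mathcal A$ consist of the events
\[
\{\xx:\ \MP_q^I(\xx\cap I)>\MP_{q'}^I(\xx\cap I)\}
\]
with $q,q'\in\mathcal M$ and $|I|\le2n$. The {\em score} of a model is the largest absolute difference, over these events, between its probability and the empirical frequency. Let $\hat p$ minimize the score over $\mathcal M$.

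There are at most $(m+1)^{2n}$ choices of $I$. For each of them there are at most $(4^n(n/\xi+1))^n$ marginals $\MP_q^I$. Hence $\ln|\mathcal A|=O(n^2+n\ln(2m/\xi))$. If $C_2(\gamma)$ is large enough, Hoeffding's inequality and a union bound show that $p$ has score at most $\xi$ with probability at least $1-\zeta$. Assume this happens.

Round $p$ down to $\tilde p\in\mathcal M$. Then $\|\tilde p-p\|\le\xi$, and $\tilde p$ satisfies~\eqref{eq:gamma}. Its score is at most $2\xi$, and hence so is the score of $\hat p$. By the choice of $\mathcal A$,
\[
\|\MP^I_{\hat p}-\MP^I_{\tilde p}\|\le8\xi\qquad\text{whenever }|I|\le2n.
\]
By F3, we can choose such an $I$ that separates $\emptyset$ and all the sets in the supports of $\hat p$ and $\tilde p$. Restricting the two models to $I$ then preserves their distance. Theorem~\ref{thm:main} gives $\|\hat p-\tilde p\|\le8\kappa\xi$, and therefore $\|\hat p-p\|\le\varepsilon$.
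\end{pf}

\begin{cor}\label{cor:exact}
Suppose in addition that every source is active with probability at least a given $p_0>0$. Then $\G$ can be recovered exactly, up to the order of its columns, with probability at least $1-\zeta$ from
\[
\Big\lceil 9(2n)^{C_2(\gamma)}\,p_0^{-2}\ln\frac{6m}{p_0\zeta}\Big\rceil
\]
observations.
\end{cor}
\begin{pf}
Take $\varepsilon=p_0/3$ and keep the sets $B$ with $\hat p_B>p_0/2$.
\end{pf}

\section{Applications}\label{sec:app}
We interpret the results in two settings proposed in~\cite{NZ}, assuming independent time slots.

\head{Loss tomography}
Here the sources are independent link failures, and $x_i=1$ when path $i$ fails in a given slot. Condition~\eqref{eq:gamma} says that each path works with probability at least $\gamma$. Corollary~\ref{cor:exact} recovers the routing matrix, up to merging links used by the same paths, for any topology and any path lengths. The end-to-end loss may be any constant below one, and a slot in which all paths work need never be observed.

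\head{Separation of wireless users}
Here the sources are independent transmitters, and $x_i=1$ when monitor $i$ senses a busy channel. It suffices that each monitor is idle for a constant fraction of the time. There may be many more users than monitors, and no user needs a monitor of its own.

\section{Conclusion}\label{sec:con}
We have shown that OR mixtures are identifiable with a polynomial condition number, and hence from polynomially many observations, for every mixing matrix. The only hypothesis is that each observable is zero with at least constant probability, and this hypothesis cannot be removed.

Two questions remain open. The first is whether the sample bound can be attained in polynomial time. The second is the best exponent. Our $C(\gamma)$ is large, and it grows much faster than the lower bound~\eqref{eq:lower} because the harmonic measure in Lemma~\ref{lem:up} is small when $\gamma$ is small.

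\end{document}
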